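\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\rGS}{\mathrm{rGS}}
\newcommand{\GSW}{\mathrm{GSW}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_A}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{On the Convergence of Multigrid V-Cycles with Randomized and Greedy
Smoothing for Positive Definite Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a convergence theory for Galerkin V-cycles for Hermitian positive
definite systems when the smoother is the Gauss-Southwell or the randomized
Gauss-Seidel method. For linear finite elements on uniformly refined meshes and
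piecewise smooth, uniformly elliptic coefficients, any fixed fraction of a sweep
per level yields a rate independent of the mesh size. No elliptic regularity is
needed. For an arbitrary hierarchy with $J$ levels, no order of the same numbers
of relaxations lowers the energy by more than $O(J)$ times as much as the greedy
order, and this factor is sharp. Our main result concerns diffusion on a cube
with grid-aligned, possibly unbounded anisotropy, the coefficients being
Muckenhoupt weights that vary slowly away from a thin singular set. With a fixed
number of relaxations per unknown, the Gauss-Southwell V-cycle converges
uniformly if and only if the anisotropy ratio is \emph{integrable}, and if it is
not, no order of point relaxations gives uniform convergence. Cyclic and
uniformly randomized smoothing need the ratio to be \emph{bounded}.
\end{abstract}

\section{Introduction}
Multigrid methods for a linear system
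\begin{equation}\label{system:eq}
Ax=b, \qquad A\in\C^{n\times n} \mbox{ Hermitian and positive definite (hpd)},
\end{equation}
combine coarse grid corrections with a smoother, most often a few cyclic
Gauss-Seidel sweeps. There are two prominent alternatives to the cyclic order.
Randomized Gauss-Seidel draws the next row at random, and the Gauss-Southwell
method takes the row with the largest scaled residual. As stand-alone solvers
they have been analyzed in \cite{LL,GO,Nutini}, and Frommer and Szyld \cite{FS}
extended the analysis to H-matrices.

Two questions arise from \cite{FS}. First, the experiments there show that
V-cycles for the Laplacian with either smoother converge at a rate independent
of the grid, but no theorem covers this. Second, the best bounds in \cite{FS}
are the same for both methods, so they do not say what the more expensive greedy
order is good for. In this paper we prove the grid independence. We also show
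that, as a smoother, the greedy order can be better than the cyclic and the usual
random orders by an unbounded factor, and for a class of anisotropic problems we
determine exactly when it gives uniform convergence.

We describe the methods in terms of the error $e=x^*-x$, where $x^*$ solves
\eqref{system:eq}. Let $\ip{\cdot}{\cdot}$ and $\|\cdot\|_A$ be the energy inner
product and norm; we call $\|e\|_A^2$ the energy. A \emph{hierarchy} consists of
subspaces
\[
V_0\subseteq V_1\subseteq\dots\subseteq V_J=\C^n
\]
and, for each $\ell\ge1$, a basis $\varphi_{\ell,1},\ldots,\varphi_{\ell,n_\ell}$
of $V_\ell$, scaled such that $\|\varphi_{\ell,i}\|_A=1$. Real spaces are allowed
as well. We write $P_\ell$ for the $A$-orthogonal projection onto $V_\ell$. The
numbers
\[
r_{\ell,i}(e)=\ip{e}{\varphi_{\ell,i}}
\]
are the components of the residual restricted to level $\ell$, divided by the
square roots of the diagonal entries of the Galerkin matrix of that level.
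Relaxing row $i$ on level $\ell$ replaces $e$ by $e-r_{\ell,i}(e)\varphi_{\ell,i}$
and lowers the energy by $|r_{\ell,i}(e)|^2$.

\begin{algorithm}[H]
\begin{algorithmic}
\For{$k=0,\ldots,m-1$}
\State pick an index $i\in\{1,\ldots,n_\ell\}$
\State $e^{k+1}=e^k-r_{\ell,i}(e^k)\,\varphi_{\ell,i}$
\EndFor
\end{algorithmic}
\caption{A smoothing phase of $m$ relaxations on level $\ell$\label{phase:alg}}
\end{algorithm}

In \emph{randomized Gauss-Seidel} the picks are independent, and $i$ is drawn
with probability $p_{\ell,i}>0$. In \emph{Gauss-Southwell} we fix $t\in(0,1]$ and
pick any $i$ with
\begin{equation}\label{pick:eq}
|r_{\ell,i}(e^k)|\ \ge\ t\,\max_{j}|r_{\ell,j}(e^k)| .
\end{equation}
For $t=1$ this is the rule which optimizes the hpd bound in \cite{FS}. Values
$t<1$ allow for an inexact search. They also cover the classical rule based on
the unscaled residual, provided the diagonal entries are of comparable size.

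\begin{algorithm}[H]
\begin{algorithmic}
\For{$\ell=J,\ldots,1$}
\State perform $m_\ell'$ relaxations on level $\ell$ \Comment{pre-smoothing}
\EndFor
\State $e\leftarrow e-P_0e$ \Comment{coarsest level}
\For{$\ell=1,\ldots,J$}
\State perform $m_\ell$ relaxations on level $\ell$ \Comment{post-smoothing}
\EndFor
\end{algorithmic}
\caption{V-cycle, with $m_\ell\ge1$ and $0\le m'_\ell\le m_\ell$\label{V:alg}}
\end{algorithm}

Algorithm~\ref{V:alg} produces the same iterates as the usual recursive V-cycle
with Galerkin matrices. We measure its speed by the largest number $\alpha$ such
that one cycle satisfies
\begin{equation}\label{alpha:eq}
\Ex\,\|e^{\rm new}\|_A^2\le(1-\alpha)\,\|e^{\rm old}\|_A^2
\quad\mbox{for all } e^{\rm old},
\end{equation}
and we write $\alpha^\rGS$ and $\alpha^\GSW$ for the two smoothers. A family of
cycles \emph{converges uniformly} if $\alpha$ is bounded away from zero
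independently of $J$. Work is counted in relaxations. For sparse matrices, keeping
the residuals in a heap adds $O(\log n)$ operations to each greedy relaxation.

The classical multigrid theory \cite{BPWX,Xu,Yserentant,XZ} and its recent
extensions, e.g.\ \cite{NR}, deal with linear smoothers. A Gauss-Southwell phase
is a nonlinear and discontinuous map. It may spend all of its relaxations on a few
rows, so that its correction need not be oscillatory. The usual bound for the
coefficients of the correction in terms of the decrease in energy is then not
available. We replace it by a bound in the energy norm, and we measure the
components of a multilevel splitting in a weighted $\ell_1$-norm. This norm is
the reason why a mean value takes the place of a maximum in our main result. For
the operator $-\sum_j\partial_j(a_j\partial_j\,\cdot\,)$ on the unit cube with
coefficients that are admissible in the sense of Definition~\ref{adm:def}, with
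$\kappa=\max_ja_j/\min_ja_j$, $m_\ell=\lceil sn_\ell\rceil$ and fixed $t$, we prove
\begin{equation}\label{summary:eq}
\inf_J\alpha^\GSW\asymp\min\Big\{1,\frac{s}{\|\kappa\|_{L^1}}\Big\},
\qquad
\inf_J\alpha^\rGS\asymp\min\Big\{1,\frac{s}{\|\kappa\|_{L^\infty}}\Big\},
\end{equation}
the latter for uniform probabilities. The implied constants depend on the
coefficients only through the constant in Definition~\ref{adm:def}. No order of
relaxations improves on the first expression by more than a constant factor.

The closest earlier work is the following. R\"ude \cite{Ruede} introduced
adaptive relaxation of Southwell type into multilevel methods and justified it by
multilevel splittings. Extra relaxations near known singularities are a
long-standing device \cite{BaiBrandt}, and Southwell smoothers were tested in
\cite{WPC}. Griebel and Oswald \cite{GO} obtain level-independent rates when each
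greedy or random pick is made among the basis functions of \emph{all} levels; see
also \cite{HXZ}. That is a different algorithm, in which the residuals of all
levels must be available at every step. The role of the $\ell_1$-norm in the
single-level Gauss-Southwell rate was brought out in \cite{Nutini}. Convergence
theorems for anisotropic problems, such as \cite{BZ}, and \cite{CNOS} for
Muckenhoupt weights, use line smoothers to handle the anisotropy. We are not aware
of an earlier level-independent bound for a V-cycle with Gauss-Southwell
smoothing, nor of a result of the type \eqref{summary:eq}.

Section~\ref{general:sec} contains the convergence theorem for general hierarchies
and its application to uniformly elliptic problems. In Section~\ref{orders:sec} we
compare the greedy order with all other orders. Section~\ref{aniso:sec} is devoted
to \eqref{summary:eq}. Our examples are analytical; we report no computations.

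\section{Results for general hierarchies}\label{general:sec}
Each of the two smoothers comes with its own norm on $V_\ell$.

\begin{definition}\label{norms:def}
For $v=\sum_ic_i\varphi_{\ell,i}\in V_\ell$ and probabilities $p_{\ell,i}>0$ we put
\[
|v|_{1,\ell}=\sum_{i=1}^{n_\ell}|c_i|,\qquad
|v|_{p,\ell}=\Big(\sum_{i=1}^{n_\ell}\frac{|c_i|^2}{p_{\ell,i}}\Big)^{1/2}.
\]
\end{definition}

In terms of an unscaled basis, $|\cdot|_{1,\ell}$ is the $\ell_1$-norm weighted by
the square roots of the diagonal entries. By the Cauchy-Schwarz inequality,
\begin{equation}\label{norms:eq}
|v|_{1,\ell}\le|v|_{p,\ell}\quad\mbox{for every choice of the probabilities.}
\end{equation}

The following lemma contains all that we need to know about the smoothers. If a
phase removes little energy, then the error moves little, and at some point its
residual is small. In the randomized case this refers to the mean error. The idea
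of looking at the moment when the greedy residual is smallest goes back to Jones'
convergence proof for projection pursuit \cite{Jones}.

\begin{lemma}\label{phase:lem}
Consider Algorithm~\ref{phase:alg} with $m\ge1$.
\begin{itemize}
\item[(i)] In randomized Gauss-Seidel, let $e^0$ be independent of the picks, and
put $\bar e^k=\Ex\,e^k$ and $\Delta=\Ex\|e^0\|_A^2-\Ex\|e^m\|_A^2$. Then, for all
$v\in V_\ell$,
\[
|\ip{\bar e^m}{v}|\le\sqrt{\Delta/m}\;|v|_{p,\ell},
\qquad \|\bar e^0-\bar e^m\|_A\le\sqrt{2\Delta}.
\]
\item[(ii)] In Gauss-Southwell, put $\Delta=\|e^0\|_A^2-\|e^m\|_A^2$. One of the
iterates, which we call the \emph{pivot} $\tilde e$, satisfies, for all
$v\in V_\ell$,
\[
|\ip{\tilde e}{v}|\le\frac1t\sqrt{\Delta/m}\;|v|_{1,\ell},
\qquad \|e^0-\tilde e\|_A+\|\tilde e-e^m\|_A\le2\sqrt{\Delta/t}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
For (i), let $Sz=\sum_ip_{\ell,i}\,r_{\ell,i}(z)\varphi_{\ell,i}$. This operator is
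$A$-selfadjoint with spectrum in $[0,1]$, and $\bar e^k=(I-S)^k\bar e^0$. In
particular $\ip{S\bar e^k}{\bar e^k}$ does not increase with $k$. By Jensen's
inequality,
\begin{equation}\label{jensen:eq}
\Delta=\sum_{k<m}\Ex\ip{Se^k}{e^k}\ge\sum_{k<m}\ip{S\bar e^k}{\bar e^k}
\ge m\sum_ip_{\ell,i}|r_{\ell,i}(\bar e^m)|^2 .
\end{equation}
The first claim follows by the Cauchy-Schwarz inequality. For $\mu\in[0,1]$ we have
\[
\big(1-(1-\mu)^m\big)^2\le1-(1-\mu)^{2m}\le2\mu\sum_{k<m}(1-\mu)^{2k}.
\]
Applying this to the eigenvalues of $S$ and using the first inequality in
\eqref{jensen:eq} gives the second claim.

For (ii), let $\sigma_k$ be the residual component relaxed in step $k$, so that
$\Delta=\sum_{k<m}|\sigma_k|^2$. Let
\[
\theta=\min_{0\le k<m}\max_i|r_{\ell,i}(e^k)|,
\]
and let $\tilde e=e^{k_0}$ attain the minimum. By \eqref{pick:eq},
$|\sigma_k|\ge t\theta$ for \emph{all} $k<m$. Hence $mt^2\theta^2\le\Delta$, and the
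first claim follows from $|\ip{\tilde e}{v}|\le\theta|v|_{1,\ell}$.

Now put $y=e^0-\tilde e$ and $z=\tilde e-e^m$, and split
$\Delta=\Delta'+\Delta''$ into the contributions from $k<k_0$ and $k\ge k_0$. Then
\[
|\ip{\tilde e}{y}|\le\theta\sum_{k<k_0}|\sigma_k|\le\Delta'/t,\qquad
|\ip{\tilde e}{z}|\le\theta\sum_{k\ge k_0}|\sigma_k|\le\Delta''/t .
\]
Since $\Delta'=\|y\|_A^2+2\Re\ip{\tilde e}{y}$ and
$\Delta''=2\Re\ip{\tilde e}{z}-\|z\|_A^2$, we obtain
$\|y\|_A^2\le(2/t+1)\Delta'$ and $\|z\|_A^2\le(2/t-1)\Delta''$. The Cauchy-Schwarz
inequality yields $(\|y\|_A+\|z\|_A)^2\le4\Delta/t$.
\end{proof}

Neither sparsity nor a limit on the number of times a row is relaxed enters here.
We now combine the lemma with the summation by parts familiar from the theory of
subspace corrections \cite{BPWX,Xu,XZ}.

\begin{theorem}\label{V:thm}
Let $|\cdot|_\ell$ be norms on the spaces $V_\ell$. Assume that for every
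$v\in V_J$ there are $u_\ell\in V_\ell$, $\ell=0,\ldots,J$, with $u_J=v$ and
\begin{align}
\sum_{\ell=1}^J\frac{|u_\ell-u_{\ell-1}|_\ell^2}{m_\ell}&\le K_1\|v\|_A^2,
\label{A1:eq}\\
\sum_{\ell=0}^{J-1}\|u_\ell-P_\ell v\|_A^2&\le K_2\|v\|_A^2 .\label{A2:eq}
\end{align}
\begin{itemize}
\item[(i)] If $|\cdot|_\ell=|\cdot|_{p,\ell}$, then
$\displaystyle\alpha^\rGS\ge\frac1{3(1+K_1+K_2)}$.
\item[(ii)] If $|\cdot|_\ell=|\cdot|_{1,\ell}$, then
$\displaystyle\alpha^\GSW\ge\frac{t^2}{9(1+K_1+K_2)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $e$ be the error after the solve on the coarsest level, so that $P_0e=0$ and
$\|e\|_A\le\|e^{\rm old}\|_A$. In case (i), all expectations are conditioned on
$e$. Let $\Delta_\ell$ be the (expected) decrease in energy during post-smoothing
on level $\ell$, and $\Delta=\sum_\ell\Delta_\ell$. It suffices to bound
$\Delta/\|e\|_A^2$ from below.

Put $\tilde e_0=e$. For $\ell\ge1$ let $\tilde e_\ell$ be the expected error after
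post-smoothing on level $\ell$ in case (i), and the pivot of that phase in case
(ii). As the spaces are nested, $\eta_\ell=\tilde e_{\ell-1}-\tilde e_\ell$ belongs
to $V_\ell$. In case (ii), $\eta_\ell$ is the correction made after the pivot of
phase $\ell-1$ (none if $\ell=1$) plus the correction made before the pivot of
phase $\ell$. Lemma~\ref{phase:lem} therefore gives
\begin{equation}\label{eta:eq}
\sum_{\ell=1}^J\|\eta_\ell\|_A^2\le2\Delta\ \mbox{ in case (i)},\qquad
\sum_{\ell=1}^J\|\eta_\ell\|_A^2\le8\Delta/t\ \mbox{ in case (ii)}.
\end{equation}

Take the $u_\ell$ belonging to $v=e$. Using $\ip{e}{u_0}=0$ and
$e=\tilde e_\ell+\sum_{k\le\ell}\eta_k$, we get
\begin{equation}\label{parts:eq}
\|e\|_A^2=\sum_{\ell=1}^J\ip{e}{u_\ell-u_{\ell-1}}
=\sum_{\ell=1}^J\ip{\tilde e_\ell}{u_\ell-u_{\ell-1}}
+\sum_{k=1}^J\ip{\eta_k}{P_ke-u_{k-1}} .
\end{equation}
By orthogonality and \eqref{A2:eq},
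\[
\sum_{k=1}^J\|P_ke-u_{k-1}\|_A^2
=\sum_{k=1}^J\big(\|P_ke-P_{k-1}e\|_A^2+\|P_{k-1}e-u_{k-1}\|_A^2\big)
\le(1+K_2)\|e\|_A^2 .
\]
We use this and \eqref{eta:eq} in the last sum of \eqref{parts:eq}, and
Lemma~\ref{phase:lem} and \eqref{A1:eq} in the sum before it. The result is
\[
\|e\|_A\le\big(\sqrt{K_1}+\sqrt{2(1+K_2)}\,\big)\sqrt\Delta
\le\sqrt{3(1+K_1+K_2)\Delta}
\]
in case (i), and
\[
\|e\|_A\le\frac1t\big(\sqrt{K_1}+\sqrt{8(1+K_2)}\,\big)\sqrt\Delta
\le\frac3t\sqrt{(1+K_1+K_2)\Delta}
\]
in case (ii).
\end{proof}

Condition \eqref{A2:eq} does not involve the smoother. By \eqref{norms:eq}, if
\eqref{A1:eq} holds for \emph{some} probabilities, then it holds for
Gauss-Southwell, and we do not have to know these probabilities.

As a first application, let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded
Lipschitz polyhedron, not necessarily convex. Consider
$\ip{u}{v}=\int_\Omega a\nabla u\cdot\nabla v$ with homogeneous Dirichlet
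conditions. Let $V_\ell$ be the linear finite element spaces, with their nodal
bases, on a shape-regular sequence of uniformly refined meshes of size
$h_\ell\asymp2^{-\ell}$. We assume that the real symmetric matrix $a(x)$ is
uniformly positive definite, and continuously differentiable up to the boundary on
each element of the coarsest mesh. With $Q_\ell$ the $L^2$-projection onto
$V_\ell$, the following two estimates are classical \cite{Xu,Yserentant,BY}:
\begin{gather}
\sum_{\ell=1}^Jh_\ell^{-2}\|Q_\ell v-Q_{\ell-1}v\|_{L^2}^2\le C\|v\|_A^2
\qquad(v\in V_J),\label{SD:eq}\\
|\ip{u}{z}|\le C\,2^{-(k-\ell)/2}\,\|u\|_A\,h_k^{-1}\|z\|_{L^2}
\qquad(u\in V_\ell,\ z\in V_k,\ \ell\le k).\label{SCS:eq}
\end{gather}
The constant $C$ is independent of $J$, and no elliptic regularity is required.

\begin{corollary}\label{FE:cor}
In this setting let $s>0$ and $m_\ell\ge sn_\ell$. There is $c>0$, independent of
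$J$, $s$ and $t$, such that
\begin{itemize}
\item[(i)] $\alpha^\rGS\ge c\min\{1,s\}$ if the probabilities are uniform or
proportional to the diagonal entries of the Galerkin matrices,
\item[(ii)] $\alpha^\GSW\ge c\,t^2\min\{1,s\}$.
\end{itemize}
\end{corollary}

\begin{proof}
Take $u_\ell=Q_\ell v$ and $v_\ell=u_\ell-u_{\ell-1}$. The diagonal entries on
level $\ell$ are comparable to $h_\ell^{d-2}$. For both choices of probabilities we
thus have
$|v_\ell|_{1,\ell}^2\le|v_\ell|_{p,\ell}^2\le Cn_\ell h_\ell^{-2}\|v_\ell\|_{L^2}^2$,
and \eqref{SD:eq} gives $K_1\le C/s$. By \eqref{SCS:eq},
\[
\|P_\ell v-u_\ell\|_A=\Big\|P_\ell\sum_{k>\ell}v_k\Big\|_A
\le C\sum_{k>\ell}2^{-(k-\ell)/2}h_k^{-1}\|v_k\|_{L^2}.
\]
Young's convolution inequality and \eqref{SD:eq} give $K_2\le C$, and
Theorem~\ref{V:thm} applies.
\end{proof}

This proves the kind of grid independence observed in \cite{FS}, for any
fractional number $s$ of sweeps.

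\section{Comparison with arbitrary orders}\label{orders:sec}
For hierarchies generated algebraically, \eqref{A1:eq} and \eqref{A2:eq} may be
hard to verify. The next theorem needs no assumption. The competing order may be
cyclic, random, or chosen with full knowledge of the error.

\begin{theorem}\label{any:thm}
Fix a hierarchy and an initial error $e$. Let $\Delta$ be the decrease in energy in
one Gauss-Southwell V-cycle. Let $\Delta^*$ be the decrease in any other V-cycle
started from $e$ with the same numbers $m'_\ell,m_\ell$. Then
\[
\Delta\ \ge\ \frac{t^2}{100\,(2J+1)}\,\Delta^* .
\]
In particular, $\alpha^\GSW\ge t^2\alpha/(100(2J+1))$ for the value $\alpha$ of any
other pick rule.
\end{theorem}

\begin{proof}
Number the nonempty smoothing phases and the solve on $V_0$ consecutively as stages
$j=1,\ldots,L$, where $L\le2J+1$. Let $\Delta_j$ and $\Delta_j^*$ be the decreases
of the two cycles in stage $j$. Let $y_j$ be the total correction of the competing
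cycle after $j$ stages, with $y_0=0$. Put
\[
Y^2=\max_j\Big(\|y_j\|_A^2+\sum_{k\le j}\Delta_k^*\Big)=\max_j\,2\Re\ip{e}{y_j}.
\]

Let $\tilde e_j$ be the Gauss-Southwell pivot of stage $j$. For the solve on $V_0$
we take the error after that solve as the pivot. As before put $\tilde e_0=e$ and
$\eta_j=\tilde e_{j-1}-\tilde e_j$. The correction in the solve has norm
$\sqrt{\Delta_j}$, so Lemma~\ref{phase:lem}(ii) gives
\[
\sum_j\|\eta_j\|_A\le2\sum_j\sqrt{\Delta_j/t}\le2\sqrt{L\Delta/t}.
\]
If stage $k$ consists of $m$ relaxations on level $\ell$, then
$|y_k-y_{k-1}|_{1,\ell}\le\sqrt{m\Delta_k^*}$. Hence
\[
|\ip{\tilde e_k}{y_k-y_{k-1}}|\le t^{-1}\sqrt{\Delta_k\Delta_k^*}.
\]
For the solve on $V_0$ the left-hand side is zero. Summation by parts now yields,
for each $j$,
\[
|\ip{e}{y_j}|
=\Big|\sum_{k\le j}\ip{\tilde e_k}{y_k-y_{k-1}}
+\sum_{k\le j}\ip{\eta_k}{y_j-y_{k-1}}\Big|
\le t^{-1}\sqrt\Delta\,Y+4\sqrt{L\Delta/t}\;Y .
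\]
Thus $Y\le10\sqrt{L\Delta}/t$, and the claim follows from $\Delta^*\le Y^2$.
\end{proof}

For two-grid methods ($J=1$) and $t=1$, Gauss-Southwell is therefore the best
possible order up to an absolute constant, for every hpd matrix and every coarse
space.

In the comparison of $\Delta$ with $\Delta^*$, the factor $J$ cannot be avoided.
Let $A=I$, $V_0=\{0\}$, $V_\ell=\R^3$, $m_\ell'=0$, $m_\ell=1$ and $t=1$. With
$J\ge2$, $\vartheta=\pi/(2J)$ and $0<\epsilon<\sin\vartheta$, take on level $\ell$
the basis
\[
(-\sin\ell\vartheta,\ \cos\ell\vartheta,\ 0),\qquad(0,0,1),\qquad
(\epsilon\cos\ell\vartheta,\ \epsilon\sin\ell\vartheta,\ \sqrt{1-\epsilon^2}).
\]
Starting from $e=(1,0,0)$, Gauss-Southwell always picks the first vector. Its error
after level $\ell$ is $(\cos\vartheta)^\ell(\cos\ell\vartheta,\sin\ell\vartheta,0)$,
so $\Delta\le\pi^2/(4J)$. Picking the second vector for $\ell<J$ and the first one
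for $\ell=J$ gives $\Delta^*=1$.

We will also need a limit on what any order can achieve. The following inequality
is of the same type as Gao's bound for products of projections \cite{Gao}.

\begin{lemma}\label{limit:lem}
Assume that the initial error $e$ satisfies $P_{J-1}e=0$. Let $i_1,i_2,\ldots$ be
the rows relaxed on level $J$ during one V-cycle, listed with repetitions. Then the
decrease in energy in this cycle satisfies
\[
\Delta\le4\sum_k|r_{J,i_k}(e)|^2 .
\]
\end{lemma}

\begin{proof}
The total correction is $y=z+\sum_k\sigma_k\varphi_{J,i_k}$ with $z\in V_{J-1}$ and
$\sum_k|\sigma_k|^2\le\Delta$. Therefore
\[
\Delta=2\Re\ip{e}{y}-\|y\|_A^2\le2\sum_k|\sigma_k|\,|r_{J,i_k}(e)|
\le2\sqrt\Delta\,\Big(\sum_k|r_{J,i_k}(e)|^2\Big)^{1/2}.\qedhere
\]
\end{proof}

\section{Randomized and greedy smoothing for unbounded anisotropy}\label{aniso:sec}
Let $\Omega=(0,1)^d$, $d\ge2$, and consider real functions vanishing on
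$\partial\Omega$ with
\begin{equation}\label{form:eq}
\ip{u}{v}=\sum_{j=1}^d\int_\Omega a_j\,\partial_ju\,\partial_jv .
\end{equation}
We write
\[
\Lambda=\max_ja_j,\quad\lambda=\min_ja_j,\quad\kappa=\Lambda/\lambda,\quad
\bar\kappa=\int_\Omega\kappa,\quad
\kappa_{\max}=\operatorname*{ess\,sup}_\Omega\kappa .
\]
Both $\bar\kappa$ and $\kappa_{\max}$ may be infinite, and we put $1/\infty=0$.

Let $h_\ell=2^{-\ell}$, and let $\cT_\ell$ be the Kuhn triangulation of $\R^d$, cut
out by the hyperplanes $x_i\in h_\ell\mathbb Z$ and $x_i-x_j\in h_\ell\mathbb Z$.
These triangulations are nested. Each simplex has exactly one edge parallel to each
coordinate axis, and each vertex of $\cT_\ell$ is a vertex or an edge midpoint of
$\cT_{\ell-1}$. Let $V_\ell$ be the linear finite element space on $\Omega$ with its
nodal basis, so that $n_\ell=(2^\ell-1)^d$ and $V_0=\{0\}$. The Galerkin matrices
have the $(2d+1)$-point stencil. Throughout this section
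\[
m_\ell=\lceil sn_\ell\rceil\quad\mbox{for a fixed }s>0 .
\]

We extend the coefficients to $\R^d$ by reflection, so that they are even and
$2$-periodic in each variable. We write $w(E)=\int_Ew$, and $|E|$ for the Lebesgue
measure.

\begin{definition}\label{adm:def}
Fix $M\ge1$ and a closed, possibly empty set $\Sigma\subset\R^d$ such that
\begin{equation}\label{thin:eq}
|\{x\in B:\operatorname{dist}(x,\Sigma)\le\tau\varrho\}|\le M\tau|B|
\end{equation}
for all balls $B$ of radius $\varrho\le1$ and all $\tau>0$. Put
$\delta(x)=\min\{1,\operatorname{dist}(x,\Sigma)\}$. A function $w$ which is even
and $2$-periodic in each variable is called \emph{admissible} if
\begin{itemize}
\item[(i)] outside $\Sigma$ it is positive and locally Lipschitz, with
$|\nabla\log w|\le M/\delta$ almost everywhere,
\item[(ii)] $\int_Bw\int_Bw^{-1}\le M|B|^2$ for all balls $B$.
\end{itemize}
\end{definition}

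Condition (ii) is Muckenhoupt's $A_2$ condition. Condition \eqref{thin:eq} holds,
for example, if $\Sigma$ consists of finitely many points and pieces of Lipschitz
hypersurfaces per period. An admissible function may jump across $\Sigma$, or tend
to zero or infinity there. Multiplying it by a positive constant does not change
$M$, so that $M$ puts no bound on $\bar\kappa$.

From now on $c,C,\varepsilon$ denote positive constants depending only on $d$ and
$M$, and on $R$ in Lemma~\ref{square:lem}. It is a standard consequence of (ii),
see \cite[Chapter V]{Stein}, that
\begin{equation}\label{Ainf:eq}
c\Big(\frac{|E|}{|B|}\Big)^2\le\frac{w(E)}{w(B)}
\le C\Big(\frac{|E|}{|B|}\Big)^{\varepsilon}
\quad\mbox{for every measurable subset $E$ of a ball $B$},
\end{equation}
and the same holds for $w^{-1}$.

Both hypotheses of Theorem~\ref{V:thm} will follow from one estimate of
Littlewood-Paley type, which we prove by the usual almost orthogonality argument.
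For a $2$-periodic $f$ we put $\|f\|_w^2=\int_{(-1,1)^d}wf^2$, and we write
$[f]_T=w(T)^{-1}\int_Twf$ for the weighted mean over a simplex $T$.

\begin{lemma}\label{square:lem}
Let $w$ be admissible, $R\ge1$ and $\gamma\in\{0,1\}$. For each $\ell\ge0$ and each
$T\in\cT_\ell$ in $\bar\Omega$, let $g_T$ be a smooth function supported within
distance $Rh_\ell$ of $T$, with
\[
|g_T|\le Rh_\ell^{-d},\qquad|\nabla g_T|\le Rh_\ell^{-d-1},\qquad\int g_T=\gamma .
\]
Then every $2$-periodic $f$ with $\|f\|_w<\infty$ satisfies
\[
\sum_{\ell\ge0}\ \sum_{T\in\cT_\ell,\,T\subset\bar\Omega}
w(T)\Big(\int g_Tf-\gamma[f]_T\Big)^2\le C\|f\|_w^2 .
\]
\end{lemma}

\begin{proof}
Let $U_\ell f$ be the function equal to $\int g_Tf-\gamma[f]_T$ on each
$T\in\cT_\ell$ in $\bar\Omega$, and zero elsewhere. Let $E_kf$ be equal to $[f]_S$
on each $S\in\cT_k$, and let $E_{-1}=0$. The $E_k$ are orthogonal projections with
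respect to $\|\cdot\|_w$, and their ranges increase and have dense union. So
$f_k=E_kf-E_{k-1}f$ satisfies $f=\sum_kf_k$ and $\|f\|_w^2=\sum_k\|f_k\|_w^2$. Each
$U_\ell$ is continuous, because $w^{-1}$ is locally integrable. By Young's
convolution inequality it suffices to prove
\begin{equation}\label{almost:eq}
\|U_\ell f_k\|_w\le C\,2^{-c|k-\ell|}\,\|f_k\|_w .
\end{equation}

Assume first that $k\le\ell$. Then $f_k$ is a combination of the indicator
functions $\mathbf 1_S$, $S\in\cT_k$. We have $|U_\ell\mathbf 1_S|\le C$. Since
$\int g_T=\gamma$, the function $U_\ell\mathbf 1_S$ vanishes outside the set $N_S$
of points within distance $(R+\sqrt d)h_\ell$ of $\partial S$. This set lies in a
ball of radius $Ch_k$ containing $S$, and $|N_S|\le C2^{k-\ell}|S|$. By
\eqref{Ainf:eq}, $w(N_S)\le C2^{-\varepsilon(\ell-k)}w(S)$. The sets $N_S$ have
bounded overlap, and \eqref{almost:eq} follows.

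Now let $k>\ell$, so that $[f_k]_T=0$ for $T\in\cT_\ell$. Fix $T$ and put
$\tau=2^{(\ell-k)/2}$. Let $B$ be a ball of radius $Ch_\ell$ containing $T$ and all
$S\in\cT_{k-1}$ which meet the support of $g_T$. These simplices have diameter at
most $C\tau^2h_\ell$. Call $S$ good if $\delta\ge\tau h_\ell$ on $S$. On a good $S$
the oscillation of $\log w$ is at most $C\tau$. Since $\int_Swf_k=0$, we get, with
any $x_S\in S$,
\[
\Big|\int_Sg_Tf_k\Big|
=\Big|\int_S\Big(g_T-g_T(x_S)\frac{w}{w(x_S)}\Big)f_k\Big|
\le C\tau h_\ell^{-d}\int_S|f_k| .
\]
The union $E$ of the remaining simplices lies within distance $C\tau h_\ell$ of
$\Sigma$. Covering $B$ by a bounded number of balls of radius $h_\ell$, we obtain
$|E|\le C\tau|B|$ from \eqref{thin:eq}. The Cauchy-Schwarz inequality and
\eqref{Ainf:eq} for $w^{-1}$ now give
\begin{align*}
\Big|\int g_Tf_k\Big|&\le Ch_\ell^{-d}\Big(\tau\int_B|f_k|+\int_E|f_k|\Big)\\
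&\le Ch_\ell^{-d}\big(\tau+\tau^{\varepsilon/2}\big)
\Big(\int_Bw^{-1}\Big)^{1/2}\Big(\int_Bwf_k^2\Big)^{1/2}.
\end{align*}
We square, multiply by $w(T)\le w(B)$ and use Definition~\ref{adm:def}(ii). The
balls belonging to different $T\in\cT_\ell$ have bounded overlap, so that summing
over $T$ gives \eqref{almost:eq}.
\end{proof}

We index the rows on level $\ell$ by the interior grid points $x$. Let
$\phi_{\ell,x}$ be the unscaled hat function at $x$, let $B_{\ell,x}$ be the ball of
radius $\sqrt d\,h_\ell$ around $x$, and put
\[
\kappa_{\ell,x}=\Lambda(B_{\ell,x})/\lambda(B_{\ell,x}).
\]
We can now state our main convergence theorem.

\begin{theorem}\label{aniso:thm}
Let $a_1,\ldots,a_d$ in \eqref{form:eq} be admissible. There is $c=c(d,M)>0$ such
that the following holds for all $J$.
\begin{itemize}
\item[(i)] Randomized Gauss-Seidel satisfies
$\alpha^\rGS\ge c\min\{1,s/\kappa_{\max}\}$ for uniform probabilities, and
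$\alpha^\rGS\ge c\min\{1,s/\bar\kappa\}$ if $p_{\ell,x}$ is proportional to
$\kappa_{\ell,x}$.
\item[(ii)] Gauss-Southwell satisfies
$\alpha^\GSW\ge c\,t^2\min\{1,s/\bar\kappa\}$.
\end{itemize}
\end{theorem}

\begin{proof}
We verify the hypotheses of Theorem~\ref{V:thm}. Extend $v\in V_J$ to a Lipschitz
function on $\R^d$ which is odd and $2$-periodic in each variable. Fix a smooth
$\psi\ge0$, supported in the unit ball and even in each variable, with
$\int\psi=1$. Let $\psi_\ell=h_\ell^{-d}\psi(\cdot/h_\ell)$. The convolution
$\psi_\ell*v$ has the same symmetries as $v$ and thus vanishes on $\partial\Omega$.
For $\ell<J$ let $u_\ell\in V_\ell$ be its nodal interpolant, and let $u_J=v$.

We start with \eqref{A2:eq}. Let $\ell<J$ and $T\in\cT_\ell$. On $T$, the constant
$\partial_ju_\ell$ is the mean of $\psi_\ell*\partial_jv$ over the edge of $T$ in
direction $j$. So it equals $\int g_{T,j}\,\partial_jv$, with $g_{T,j}$ as in
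Lemma~\ref{square:lem} for $\gamma=1$ and $R=R(d)$. No other derivative of $v$
appears, and this is why the anisotropy will not affect $K_2$. Let
\[
b_{T,j}=\frac1{a_j(T)}\int_Ta_j\,\partial_jv-\int g_{T,j}\,\partial_jv .
\]
Every $z\in V_\ell$ has a constant gradient on $T$, and therefore
\[
\ip{v-u_\ell}{z}=\sum_j\sum_Ta_j(T)\,b_{T,j}\,\partial_jz|_T
\le\Big(\sum_j\sum_Ta_j(T)\,b_{T,j}^2\Big)^{1/2}\|z\|_A .
\]
We take $z=P_\ell v-u_\ell$, sum over $\ell$, and apply Lemma~\ref{square:lem} with
$w=a_j$ and $f=\partial_jv$. This gives \eqref{A2:eq} with $K_2\le C$.

Next we show that $v_\ell=u_\ell-u_{\ell-1}$ satisfies
\begin{equation}\label{weightedSD:eq}
\sum_{\ell=1}^J\sum_xh_\ell^{-2}\lambda(B_{\ell,x})\,v_\ell(x)^2
\le C\int_\Omega\lambda|\nabla v|^2\le C\|v\|_A^2 .
\end{equation}
The functions $\lambda$ and $\Lambda$ are admissible with constant $dM$, since
$\lambda^{-1}\le\sum_ja_j^{-1}$ and $\Lambda\le\sum_ja_j$. Let $\ell<J$. A grid
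point $x$ of level $\ell$ is the midpoint of a possibly degenerate edge $[x',x'']$
of $\cT_{\ell-1}$, so that
\[
v_\ell(x)=(\psi_\ell*v)(x)-\frac{(\psi_{\ell-1}*v)(x')+(\psi_{\ell-1}*v)(x'')}2
=h_\ell^{-d}\int G\Big(\frac{y-x}{h_\ell}\Big)v(y)\,dy .
\]
Here $G$ is one of $2^d$ fixed smooth functions with compact support, and
$\int G=\int y_jG=0$ for all $j$. Because $\int G=0$, we can write
$G=-\sum_j\partial_jG_j$ with smooth, compactly supported $G_j$. Then
$\int G_j=\int y_jG=0$ and
\[
h_\ell^{-1}v_\ell(x)=\sum_jh_\ell^{-d}\int
G_j\Big(\frac{y-x}{h_\ell}\Big)\partial_jv(y)\,dy .
\]
Assign to each $x$ a simplex $T\in\cT_\ell$ in the grid cube with lowest corner $x$.
By \eqref{Ainf:eq}, $\lambda(B_{\ell,x})\le C\lambda(T)$. Lemma~\ref{square:lem}
with $w=\lambda$ and $\gamma=0$ now bounds the terms $\ell<J$ in
\eqref{weightedSD:eq}. For $\ell=J$, the value $h_J^{-1}|v_J(x)|$ is at most $C$
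times the maximum of $|\nabla v|$ within distance $Ch_J$ of $x$. Since $\nabla v$ is
constant on each simplex of level $J$ in $\bar\Omega$ and on its reflections,
\eqref{Ainf:eq} and bounded overlap give the bound for this term, too.

Finally we turn to \eqref{A1:eq}. As $|\partial_j\phi_{\ell,x}|\le h_\ell^{-1}$, we
have
\[
\|\phi_{\ell,x}\|_A^2\le d\,h_\ell^{-2}\Lambda(B_{\ell,x})
=d\,\kappa_{\ell,x}\,h_\ell^{-2}\lambda(B_{\ell,x}).
\]
The coefficients of $v_\ell$ in the scaled basis are
$\|\phi_{\ell,x}\|_A\,v_\ell(x)$. So \eqref{weightedSD:eq} shows that \eqref{A1:eq}
holds for the norms $|\cdot|_{p,\ell}$ with
\begin{equation}\label{K1:eq}
K_1\le\frac Cs\,\max_{\ell,x}\frac{\kappa_{\ell,x}}{n_\ell\,p_{\ell,x}} .
\end{equation}
For uniform probabilities this is at most $C\kappa_{\max}/s$. For probabilities
proportional to $\kappa_{\ell,x}$, the quotient in \eqref{K1:eq} equals
$n_\ell^{-1}\sum_x\kappa_{\ell,x}$. Denote the mean over $B_{\ell,x}$ by
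$\operatorname{av}$. Definition~\ref{adm:def}(ii) for $\Lambda$ and Jensen's
inequality give
\[
\kappa_{\ell,x}\le\frac{dM}{\operatorname{av}(\Lambda^{-1})\operatorname{av}(\lambda)}
\le dM\exp\big(\operatorname{av}(\log\Lambda-\log\lambda)\big)
\le dM\operatorname{av}(\kappa).
\]
Summing over $x$ we get
$\sum_x\kappa_{\ell,x}\le Ch_\ell^{-d}\bar\kappa\le Cn_\ell\bar\kappa$, and thus
$K_1\le C\bar\kappa/s$. By \eqref{norms:eq} the same bound holds for the norms
$|\cdot|_{1,\ell}$. Theorem~\ref{V:thm} now gives (i) and (ii).
\end{proof}

The randomized smoother attains the better bound when it is told where the
anisotropy is located. The greedy smoother attains it from the residuals alone. Our
last theorem shows that these bounds have the right order.

\begin{theorem}\label{lower:thm}
Let $a_1,\ldots,a_d$ be admissible, and for each $J$ let $\alpha_J$ be the value in
\eqref{alpha:eq} for some pick rule.
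\begin{itemize}
\item[(i)] Assume that the picks on level $J$ do not depend on the error, and that
the expected number of relaxations of each row of that level in one cycle is at
most $\nu+o(1)$ as $J\to\infty$, uniformly over the rows. Then
$\limsup_{J\to\infty}\alpha_J\le4^{d+1}\nu/\kappa_{\max}$.
\item[(ii)] For arbitrary pick rules,
$\limsup_{J\to\infty}\alpha_J\le8d\,4^d\,s/\bar\kappa$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix a direction $j$, with unit vector $\mathbf e_j$, and a nonzero Lipschitz
function $\chi$ with $0\le\chi\le1$ and compact support in $\Omega\setminus\Sigma$.
Near this support all coefficients are positive and Lipschitz. Put $h=h_J$. Let $X$
be the set of grid points in the support of $\chi$ whose $j$th coordinate is an odd
multiple of $h$, the other coordinates being even multiples. Define $e\in V_J$ by
\[
\ip{e}{v}=h^{d/2-1}\sum_{x\in X}\chi(x)\sqrt{\Lambda(x)}\,
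\Big(v(x)-\frac{v(x+h\mathbf e_j)+v(x-h\mathbf e_j)}2\Big),\qquad v\in V_J .
\]
The points of $X$ are midpoints of edges of $\cT_{J-1}$ in direction $j$, and so
$P_{J-1}e=0$. For each $i$ we have $\int(\partial_i\phi_{J,x})^2=2h^{d-2}$. Hence
$\|\phi_{J,x}\|_A^2\ge\Lambda(x)h^{d-2}$ near the support of $\chi$ once $h$ is
small. It follows that, uniformly in $x$,
\begin{equation}\label{res:eq}
|r_{J,x}(e)|\le\chi(x)+o(1).
\end{equation}

To bound $\|e\|_A$ from below, let $\zeta=\chi\sqrt\Lambda/a_j$ and
$I_j=\int\chi^2\Lambda/a_j$. Let $z\in V_J$ have the value $\zeta(x)$ at the grid
points whose $j$th coordinate is an odd multiple of $h$, and the value zero at all
others. Then $|\partial_jz|=\zeta/h+O(1)$, while $\partial_iz=O(1)$ for $i\ne j$.
Thus
\[
\|z\|_A^2=h^{-2}\big(I_j+o(1)\big),\qquad
\ip{e}{z}=h^{d/2-1}(2h)^{-d}\big(I_j+o(1)\big),
\]
and therefore
\begin{equation}\label{energy:eq}
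\|e\|_A^2\ge\ip{e}{z}^2/\|z\|_A^2=(4h)^{-d}\big(I_j+o(1)\big).
\end{equation}

In case (i), Lemma~\ref{limit:lem} and \eqref{res:eq} give
$\Ex\,\Delta\le4\nu h^{-d}\int\chi^2+o(h^{-d})$. With \eqref{energy:eq} we obtain
\[
\limsup_{J\to\infty}\alpha_J\le4^{d+1}\nu\int\chi^2\Big/I_j .
\]
Let the support of $\chi$ shrink to a point $x_0\in\Omega\setminus\Sigma$, and
choose $j$ with $a_j(x_0)=\lambda(x_0)$. The right-hand side tends to
$4^{d+1}\nu/\kappa(x_0)$. Since $\Sigma$ is a null set by \eqref{thin:eq}, this
proves (i).

In case (ii), there are at most $2m_J\le2sh^{-d}+2$ relaxations on level $J$.
Lemma~\ref{limit:lem} and \eqref{res:eq} give $\Delta\le8sh^{-d}(1+o(1))$ for every
order. Hence $\limsup\alpha_J\le8\cdot4^ds/I_j$. We let $\chi$ increase to $1$ on
$\Omega\setminus\Sigma$. Since $\sum_j\Lambda/a_j\ge\kappa$, there is a $j$ for
which the limit of $I_j$ is at least $\bar\kappa/d$, and (ii) follows.
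\end{proof}

Part (i) applies to uniform probabilities with $\nu=2s$, and to cyclic
Gauss-Seidel in any ordering with $\nu=2\lceil s\rceil$. As $\alpha\le1$,
Theorems~\ref{aniso:thm} and~\ref{lower:thm} prove \eqref{summary:eq} and the
following characterization.

\begin{corollary}\label{iff:cor}
Let $a_1,\ldots,a_d$ be admissible, and fix $s>0$ and $t\in(0,1]$.
\begin{itemize}
\item[(i)] The V-cycle with randomized Gauss-Seidel smoothing and uniform
probabilities converges uniformly if and only if $\kappa\in L^\infty(\Omega)$. This
condition is also necessary for cyclic Gauss-Seidel smoothing in any ordering.
\item[(ii)] The V-cycle with Gauss-Southwell smoothing converges uniformly if and
only if $\kappa\in L^1(\Omega)$. This is the case if and only if there is any pick
rule for which the V-cycle converges uniformly.
\end{itemize}
\end{corollary}

\subsection*{Examples}
On the unit square, with coordinates $(x,y)$, the function $y^\beta$ is admissible
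for $|\beta|<1$, with $\Sigma=\{y\in2\mathbb Z\}$. Consider first
\[
-u_{xx}-(y^\beta u_y)_y=f,\qquad0<\beta<1 .
\]
Here $\kappa=y^{-\beta}$ is unbounded, while $\bar\kappa=1/(1-\beta)$. All diagonal
entries of all Galerkin matrices lie between $2$ and $4$. The classical rule of
relaxing the largest unscaled residual therefore satisfies \eqref{pick:eq} with
$t=1/\sqrt2$, and its V-cycle converges uniformly for every $s>0$. In contrast,
$\alpha_J\to0$ for any fixed number of cyclic or uniformly random sweeps. The same
happens for probabilities proportional to the diagonal, which optimize the
single-level bounds in \cite{LL,GO,FS}, because they are within a factor two of the
uniform ones.

As a second example, take the Laplacian in coordinates $(x,Y)$ on a grid graded
towards one side by $Y=y^\gamma$, $1<\gamma<2$, and discretize in the coordinates
$(x,y)$. Then $a_1=\gamma y^{\gamma-1}$ and $a_2=y^{1-\gamma}/\gamma$ are
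admissible, and $\kappa$ is comparable to $y^{2-2\gamma}$. Cyclic point smoothing
fails to give uniform convergence for every such $\gamma$. Gauss-Southwell
smoothing gives it exactly when $\gamma<3/2$, and for $3/2\le\gamma<2$ no pick rule
does.

\section{Conclusion}
We proved that Gauss-Southwell and randomized Gauss-Seidel smoothing give uniformly
convergent V-cycles under the standard finite element assumptions, without elliptic
regularity. On every Galerkin hierarchy for an hpd matrix, the greedy order is within
a factor $O(J)$ of the best order. For grid-aligned anisotropy with admissible
coefficients, its grid-independent rate is the best possible up to a constant, and it
is governed by the mean of the anisotropy ratio. The cyclic and the uniformly random
orders are limited by the maximum of that ratio. The constants in our bounds have not
been optimized. Uniform bounds for rotated anisotropy or for merely measurable
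coefficients, and the non-Hermitian case, are not covered by our results.

\begin{thebibliography}{99}
\bibitem{BaiBrandt} D. Bai and A. Brandt. Local mesh refinement multilevel
techniques. \emph{SIAM J. Sci. Statist. Comput.}, 8:109--134, 1987.
\bibitem{BY} F. Bornemann and H. Yserentant. A basic norm equivalence for the
theory of multilevel methods. \emph{Numer. Math.}, 64:455--476, 1993.
\bibitem{BPWX} J. H. Bramble, J. E. Pasciak, J. Wang, and J. Xu. Convergence
estimates for multigrid algorithms without regularity assumptions.
\emph{Math. Comp.}, 57:23--45, 1991.
\bibitem{BZ} J. H. Bramble and X. Zhang. Uniform convergence of the multigrid
V-cycle for an anisotropic problem. \emph{Math. Comp.}, 70:453--470, 2001.
\bibitem{CNOS} L. Chen, R. H. Nochetto, E. Ot\'arola, and A. J. Salgado. Multilevel
methods for nonuniformly elliptic operators and fractional diffusion.
\emph{Math. Comp.}, 85:2583--2607, 2016.
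\bibitem{FS} A. Frommer and D. B. Szyld. On the convergence of randomized and greedy
relaxation schemes for solving nonsingular linear systems of equations.
\emph{Numer. Algorithms}, 92:639--664, 2023. arXiv:2209.03757.
\bibitem{Gao} J. Gao. Quantum union bounds for sequential projective measurements.
\emph{Phys. Rev. A}, 92:052331, 2015.
\bibitem{GO} M. Griebel and P. Oswald. Greedy and randomized versions of the
multiplicative Schwarz method. \emph{Linear Algebra Appl.}, 437:1596--1610, 2012.
\bibitem{HXZ} X. Hu, J. Xu, and L. T. Zikatanov. Randomized and fault-tolerant
method of subspace corrections. \emph{Res. Math. Sci.}, 6, 2019.
\bibitem{Jones} L. K. Jones. On a conjecture of Huber concerning the convergence of
projection pursuit regression. \emph{Ann. Statist.}, 15:880--882, 1987.
\bibitem{LL} D. Leventhal and A. S. Lewis. Randomized methods for linear
constraints: convergence rates and conditioning. \emph{Math. Oper. Res.},
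35:641--654, 2010.
\bibitem{NR} R. Nabben and L. Rooch. Norm-based convergence bounds for nonsymmetric
algebraic V-cycle multigrid methods. arXiv:2604.21815, 2026.
\bibitem{Nutini} J. Nutini, M. Schmidt, I. H. Laradji, M. Friedlander, and
H. Koepke. Coordinate descent converges faster with the Gauss-Southwell rule than
random selection. In \emph{Proc. ICML}, 2015. arXiv:1506.00552.
\bibitem{Ruede} U. R\"ude. Fully adaptive multigrid methods.
\emph{SIAM J. Numer. Anal.}, 30:230--248, 1993.
\bibitem{Stein} E. M. Stein. \emph{Harmonic Analysis: Real-Variable Methods,
Orthogonality, and Oscillatory Integrals}. Princeton University Press, 1993.
\bibitem{WPC} J. Wolfson-Pou and E. Chow. Distributed Southwell: an iterative method
with low communication costs. In \emph{Proc. SC17}, 2017.
\bibitem{Xu} J. Xu. Iterative methods by space decomposition and subspace
correction. \emph{SIAM Rev.}, 34:581--613, 1992.
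\bibitem{XZ} J. Xu and L. Zikatanov. The method of alternating projections and the
method of subspace corrections in Hilbert space. \emph{J. Amer. Math. Soc.},
15:573--597, 2002.
\bibitem{Yserentant} H. Yserentant. Old and new convergence proofs for multigrid
methods. \emph{Acta Numerica}, 2:285--326, 1993.
\end{thebibliography}

\end{document}
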